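\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, bm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bx}{\bm{x}}

\begin{document}

\title{\textbf{Non-proportional allocation is inadmissible for binary outcomes in large samples: optimal data integration without homogeneity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-probability sample can be kept as a certainty stratum and used as a pilot to allocate a probability sample among the remaining units. The allocation is optimal if the pilot has the variance pattern of those units. Learning that pattern from the probability sample avoids the assumption, but one expects to pay for the learning when the pilot is right. We show that for a binary outcome there is nothing to pay. Fix the number of strata and any allocation whose limiting shares are positive and not proportional, with sampling fractions bounded away from one. For all large $n$, a two-wave strategy of the same sample size has design mean squared error at most $1-cn^{-1/2}$ times the variance of the stratified estimator, for \emph{every} finite population. It also attains the Neyman variance asymptotically, uniformly over populations, however the pilot was selected. The order $n^{-1/2}$ is best possible. For outcomes in any known finite set, dominance and optimality hold together outside finitely many limiting allocations. With categorical covariates the strategy then also dominates the separate and combined regression estimators under Poisson sampling. The two properties are incompatible if the estimator is design-unbiased, if the allocation is proportional, or if the outcome ranges over an interval. For bounded outcomes, optimality is available at any prescribed worst-case relative loss $e^{-o(n)}$, and this is sharp under proportional allocation.
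\end{abstract}

\section{Introduction}

Administrative files and voluntary surveys often cover much of a population, for reasons that the statistician does not know. One way to use them safely is to count their units with weight one and let a probability sample represent the rest (Kim and Tam, 2021; Hyllienmark and Strandell, 2026). Čiginas, Burakauskaitė and Kim (2026) add a second use. They fit a variance function to the non-probability sample and choose the inclusion probabilities for the remaining units from it. Their estimators are design-consistent under any selection mechanism. Their design is optimal in the sense of Isaki and Fuller (1982) under a homogeneity assumption, which says that the same model holds inside and outside the pilot.

Validity is thus free of assumptions on selection, while optimality is not. The obvious remedy is to draw part of the probability sample first and revise the allocation. If the pilot was right, however, revision can only move the design away from the optimum. The statistician appears to face a bet on homogeneity. We ask whether the bet can be avoided altogether: is there a strategy that is asymptotically optimal for every population and whose exact mean squared error never exceeds that of the pilot-based design? We study this question with a fixed number of strata, where the Isaki--Fuller rule is the allocation of Neyman (1934).

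Our first contribution is a positive answer for \emph{discrete outcomes}. For a binary outcome and any non-proportional limiting allocation, we construct a two-wave strategy with both properties for all large $n$. It reduces the mean squared error by a fraction of order at least $n^{-1/2}$ at every population, including those for which the original allocation is exactly optimal. No strategy achieves a larger order. The fixed allocation with its usual estimator is therefore inadmissible among sequential strategies, and it wastes on the order of $\sqrt n$ observations even in its most favorable case. With a smaller guaranteed margin, the result extends to any known finite set of outcome values, apart from finitely many limiting allocations.

Our second contribution identifies the \emph{limits} of this phenomenon. Dominance and optimality cannot be combined by a design-unbiased strategy, under proportional allocation, or for an outcome that can take all values in an interval. For bounded outcomes they can nearly be combined, and under proportional allocation we determine how nearly. For unbounded outcomes and an overall sampling fraction of at most one half, optimality forces an unbounded worst-case loss.

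The closest results known to us concern a different task, the identification of the best treatment, and compare large-deviation exponents. Imbens, Qin and Wager (2025) show that adaptive designs dominate completely randomized trials with three or more arms. Wang, Ariu and Proutière (2024) show that uniform sampling of two Bernoulli arms cannot be improved in that sense. Our comparison is between exact mean squared errors.

Section~\ref{sec:2} gives the framework and reviews earlier work. Section~\ref{sec:3} describes the strategy and Section~\ref{sec:4} specifies its components. The results are in Section~\ref{sec:5}, followed by a conclusion. All proofs are in the appendix.

\section{Basic setup and review of literature}\label{sec:2}

\subsection{Setup and notation}

We condition on the non-probability sample $S_{np}\subset U$ and its values. Its total is known, so it remains to estimate the total $Y$ of the $N$ units in $U\setminus S_{np}$. Their values form an arbitrary vector $y\in\cY^N$, where $\cY\subset\mathbb R$ is a known set with at least two points. A statement that holds for all $y$ therefore holds under every selection mechanism for $S_{np}$.

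These units are divided into $H\ge2$ strata of sizes $N_h$, and an allocation $n_1,\dots,n_H$ with sum $n$ is given. Both may depend on the pilot in any way. We assume throughout:
\begin{itemize}
\item[(T1)] $H$ and $\cY$ are fixed and $n\to\infty$, with $N_h/N\to W_h>0$, $n_h/n\to\alpha_h>0$, $n/N\to f\ge0$, and $f\alpha_h<W_h$ for every $h$.
\end{itemize}
The last condition keeps each sampling fraction away from one. Put
\[
w_h=\frac{N_h}{n_h},\qquad \kappa=\frac Nn,\qquad \omega_h=\frac{w_h}{\kappa},\qquad \lambda_h=\frac{w_h-1}{\kappa}.
\]
Both $\omega_h$ and $\lambda_h$ have positive limits. The letters $c,C$ denote positive constants that do not depend on $n$ or $y$, and $o(\cdot)$ terms are uniform in $y$.

Let $P_h$ be the distribution of the values in stratum $h$ and $\sigma_h^2$ its variance, and write $P=(P_1,\dots,P_H)$. Set $v_h=N_h\sigma_h^2/(N_h-1)$ and
\[
s=s(P)=\sum_h\sigma_h^2,\qquad \Delta=\Delta(P)=\max_{h,h'}\,(\omega_h^2\sigma_h^2-\omega_{h'}^2\sigma_{h'}^2).
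\]
Thus $\Delta$ measures how far the given allocation is from Neyman's. Under stratified simple random sampling without replacement, the usual estimator $\sum_hN_h\bar y_h$ has variance
\[
V_0(y)=\sum_hN_h(w_h-1)v_h,\qquad c\kappa^2ns\le V_0(y)\le C\kappa^2ns .
\]
A statistician who knew the $v_h$ could, up to rounding, obtain
\[
V_*(y)=\inf\Big\{\sum_hN_h^2\Big(\frac1{a_h}-\frac1{N_h}\Big)v_h:\ 0<a_h\le N_h,\ \sum_ha_h=n\Big\}.
\]

A \emph{strategy} selects a set $S$ of $n$ distinct units one at a time and returns an estimate $T$. Each choice, and the estimate, may depend on the labels and values already observed and on an independent random seed. Its design mean squared error is $M(y)=E(T-Y)^2$. We call a sequence of strategies \emph{universally optimal} if
\begin{equation}\label{eq:uo}
M(y)\le V_*(y)+o(\kappa^2n),
\end{equation}
uniformly over populations with values in any fixed bounded subset of $\cY$. We seek \eqref{eq:uo} together with $M(y)\le V_0(y)$ for all $y\in\cY^N$.

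\subsection{Existing guarantees and their limitations}

Classical results favor fixed designs. The bound of Godambe and Joshi (1965) makes Neyman allocation optimal among unbiased strategies, on average under the matching model. Standard estimators are admissible when the design is chosen in advance (Joshi, 1966; Vardeman and Meeden, 1984). Aronow and Lopatto (2026) solve the minimax problem for unbiased strategies with bounded outcomes. These results do not compare a fixed design with a competitor that is both sequential and biased.

Adaptive allocation is known to reach the Neyman variance asymptotically (Étoré and Jourdain, 2010; Hahn, Hirano and Karlan, 2011), so first-order optimality alone is not new. Finite-sample analyses bound the excess over the optimum by a positive remainder (Carpentier, Munos and Antos, 2015; Dai, Gradu and Harshaw, 2023). Such a bound cannot give dominance over a fixed design, because the fixed design has no excess at the populations that suit it. Cai and Rafi (2024) show that the loss from estimating the allocation can be substantial with small pilots.

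\section{Proposed method}\label{sec:3}

The strategy has a small first wave, a cautious reallocation, and a correction. Let $\varepsilon>0$ be small, $m_h=\lfloor\varepsilon n_h\rfloor$ and $r_h=n_h-m_h$.

\begin{description}
\item[Step 1.] Draw a simple random sample of $m_h$ units in each stratum. Record its mean $\bar y_{h1}$, its sample variance $\hat v_h$ and its empirical distribution $\hat P_h$.
\item[Step 2.] From these data choose sizes $\hat a_h$ with $\sum_h\hat a_h=\sum_hr_h$. Draw a simple random sample of $\hat a_h$ of the remaining units in stratum $h$, with mean $\bar y_{h2}$.
\item[Step 3.] For a function $g$ and a number $t\ge0$, report
\begin{equation}\label{eq:T}
T=T_1-t\kappa\,g(\hat P),\qquad T_1=\sum_hw_h(m_h\bar y_{h1}+r_h\bar y_{h2}).
\end{equation}
\end{description}

The weights in $T_1$ use the planned sizes $r_h$, whatever sizes are realized. Combining conditionally unbiased estimates with fixed weights goes back to Raj (1956). Let $\bar y_h'$ and $v_h'$ be the mean and variance of the units left in stratum $h$ after Step 1, the latter with divisor $N_h-m_h-1$. Direct calculation gives
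\begin{equation}\label{eq:cond}
E(T_1-Y\mid\text{Step 1})=\sum_h(w_h-1)m_h(\bar y_{h1}-\bar y_h').
\end{equation}
This has mean zero and does not involve $\hat a$. The conditional variance of $T_1$ is $\sum_hw_h^2r_h^2v_h'\{1/\hat a_h-1/(N_h-m_h)\}$. If $\hat a=r$ always, we recover the original design and estimator. Hence $T_1$ is design-unbiased, and its variance $M_1$ satisfies
\begin{equation}\label{eq:exact}
M_1(y)-V_0(y)=E\sum_hw_h^2r_h\,v_h'\,z_h(\hat a),\qquad z_h(a)=\frac{r_h}{a_h}-1 .
\end{equation}

The roles of the two adjustments are as follows. Reallocation gains a great deal where $\Delta$ is large and nothing where $\Delta=0$. A correction with slope of the right sign reduces the error near $\{\Delta=0\}$. It must vanish at populations that are constant within strata, where $V_0=0$, so its slope must have the wrong sign somewhere. We place the wrong slope where reallocation more than covers the loss.

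\section{Estimation details}\label{sec:4}

\paragraph{Second-wave allocation.} Let $\cA$ be the set of integer vectors $a$ with $\sum_ha_h=\sum_hr_h$ and $\varepsilon r_h\le a_h\le N_h-m_h$. Given $L\ge1$, put $\xi=L/(\varepsilon n)$ and choose
\begin{equation}\label{eq:rule}
\hat a\in\arg\min_{a\in\cA}\ \sum_hw_h^2r_h\Big\{\hat v_hz_h(a)+A\big(\sqrt{\hat v_h\xi}+\xi\big)|z_h(a)|\Big\}.
\end{equation}
Here $A$ is a sufficiently large constant, depending only on the diameter of $\cY$ and on $\min_h\alpha_h$. The criterion is an upper confidence bound for the sum in \eqref{eq:exact}, and it is zero at $a=r$. The same principle is used in safe policy improvement (Petrik, Ghavamzadeh and Chow, 2016). Unless stated otherwise,
\begin{equation}\label{eq:tuning}
\varepsilon=n^{-1/10},\qquad L=\log^2n,\qquad \zeta=n^{-1/2}.
\end{equation}

\paragraph{Correction for a binary outcome.} Let $\cY=\{0,1\}$ and $p_h=P_h(\{1\})$, so that $\sigma_h^2=p_h(1-p_h)$. If $\alpha\ne W$, label the strata so that $\omega_1-\omega_2$ has a positive limit, and set $u=\omega_1^2\sigma_1^2-\omega_2^2\sigma_2^2$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Define
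\begin{equation}\label{eq:g}
g_0=\chi(s/\zeta)\sum_h(1-2p_h)\sigma_h^2,\qquad
g_1=\operatorname{sgn}(1-2p_1)\,u\,\chi\Big(\frac{u}{\sqrt{\zeta s}}\Big)\{1-\chi(2s/\zeta)\},
\end{equation}
with $g_1=0$ when $s=0$. We take $g=g_0+Bg_1$ for a large constant $B$, and $t=t_0\sqrt n$ for a small constant $t_0$. For other finite sets $\cY$, Lemma~\ref{lem:g} supplies the correction.

\paragraph{Variance estimation.} If $\hat v_{h2}$ is the second-wave sample variance, then \eqref{eq:cond} and the conditional variance formula show that
\[
\sum_h\Big\{(w_h-1)^2\frac{m_hN_h}{N_h-m_h}\hat v_h+w_h^2r_h^2\Big(\frac1{\hat a_h}-\frac1{N_h-m_h}\Big)\hat v_{h2}\Big\}
\]
is design-unbiased for $M_1(y)$. All corrections used below satisfy $E(T-T_1)^2\le Cn^{-1/2}V_0(y)$.

\section{Statistical properties}\label{sec:5}

Section~\ref{sec:pos} establishes dominance together with optimality. Section~\ref{sec:neg} shows what happens when its conditions fail.

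\subsection{Dominance and asymptotic optimality}\label{sec:pos}

We first bound the effect of reallocation alone.

\begin{proposition}[Reallocation]\label{prop:1}
Assume \textnormal{(T1)} with $\cY$ bounded, and let $\varepsilon\to0$, $L\ge1$ and $\xi=o(\varepsilon^2)$. For large $n$ and all $y$,
\[
M_1(y)\le(1+C\varepsilon^{-1}e^{-L})V_0(y)-\Gamma(y),
\]
where $\Gamma(y)\ge0$ satisfies
\begin{itemize}
\item[\textnormal{(a)}] $\Gamma(y)\ge V_0(y)-V_*(y)-o(\kappa^2n)$;
\item[\textnormal{(b)}] $\Gamma(y)\ge\kappa^2j\{\Delta-C(js/n+\sqrt{s\xi}+\xi)\}$ for every integer $1\le j\le cn$.
\end{itemize}
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{app:prop}.

\medskip
Now let $\cY$ be finite, and let $\cP$ be the product of $H$ probability simplices on $\cY$. Exponential tilting defines a flow on $\cP$:
\[
P_h^\theta(\{x\})\propto P_h(\{x\})\,e^{\theta\lambda_hx},\qquad x\in\cY,\quad\theta\in\mathbb R.
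\]
Writing $\partial_{h,x}$ for the derivative in $P_h(\{x\})$, the derivative along this flow is
\[
Dg(P)=\frac{d}{d\theta}g(P^\theta)\Big|_{\theta=0}=\sum_h\lambda_h\operatorname{Cov}_{x\sim P_h}\{x,\partial_{h,x}g(P)\}.
\]
For a binary outcome, $Dg=\sum_h\lambda_h\sigma_h^2\,\partial g/\partial p_h$. The next expansion has the form familiar from second-order admissibility (Ghosh and Sinha, 1981). What we need is that its remainder is small relative to $s$, even for populations with a single exceptional unit.

\begin{lemma}[Effect of the correction]\label{lem:corr}
Assume \textnormal{(T1)} and \eqref{eq:tuning}, with $\cY$ finite. Let $g$, which may depend on $n$, be differentiable and satisfy, for all $P,Q\in\cP$,
\begin{equation}\label{eq:smooth}
|\nabla g(P)|\le C,\qquad|\nabla g(Q)-\nabla g(P)|\le\frac{C|Q-P|}{\sqrt{\zeta\{s(P)+\zeta\}}}.
\end{equation}
If $g^2\le\eta s$ on $\cP$, then the estimator \eqref{eq:T} satisfies
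\[
M(y)\le M_1(y)-2t\kappa^2\{Dg(P)+o(1)s\}+t^2\kappa^2\eta s,\qquad E(T-T_1)^2\le t^2\kappa^2\eta s .
\]
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:corr}.

\medskip
A suitable correction exists if the flow does not stay in $\{\Delta=0\}$. The following condition ensures this. In the condition and in Lemma~\ref{lem:g}, the numbers $\omega_h$ and $\lambda_h$ take their limiting values, also within $\Delta$ and $D$.
\begin{itemize}
\item[(T2)] The set $\cY$ is finite. There are no positive differences $d_h,\rho_h$ of elements of $\cY$, $h=1,\dots,H$, for which both $\lambda_hd_h$ and $\omega_h^2\rho_h/\lambda_h$ are constant in $h$.
\end{itemize}
If both quantities are constant, multiplying them gives $\alpha_h\propto W_h\sqrt{d_h\rho_h}$. For given $W$ and finite $\cY$, condition (T2) therefore excludes only finitely many allocations $\alpha$. Proportional allocation, $\alpha=W$, is always excluded. For a binary outcome nothing else is.

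\begin{lemma}[Existence of a correction]\label{lem:g}
Assume \textnormal{(T1)} and \textnormal{(T2)}. For every $\eta>0$ there are a smooth function $g$ on $\cP$ and a relatively open set $O\supset\{\Delta=0\}$ such that $g^2\le\eta s$ on $\cP$ and $Dg\ge\frac12(\min_h\lambda_h)\,s$ on $O$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{app:g}.

\begin{theorem}[Dominance with universal optimality]\label{th:1}
Assume \textnormal{(T1)} and \textnormal{(T2)}. For every $K>0$ there is a universally optimal two-wave strategy of sample size $n$ such that, for all large $n$,
\[
M(y)\le\Big(1-\frac Kn\Big)V_0(y)\qquad\text{for every }y\in\cY^N.
\]
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:th1}.

\begin{theorem}[Sharp order for a binary outcome]\label{th:2}
Assume \textnormal{(T1)}, $\cY=\{0,1\}$ and $\alpha\ne W$. There are constants $c,C>0$ with the following properties.
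\begin{itemize}
\item[\textnormal{(a)}] The strategy based on \eqref{eq:g} is universally optimal and, for all large $n$,
\[
M(y)\le\Big(1-\frac c{\sqrt n}\Big)V_0(y)\qquad\text{for every }y\in\{0,1\}^N.
\]
\item[\textnormal{(b)}] For large $n$, no strategy satisfies this inequality with $C$ in place of $c$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} See Appendices~\ref{app:th2a} and~\ref{app:th2b}.

\medskip
Because $K$ is arbitrary, Theorem~\ref{th:1} also applies to competitors that improve on $V_0$ by a relative amount $O(1/n)$. Consider Poisson sampling with $\pi_i=n_h/N_h$ in stratum $h$, and the regression estimator
\begin{equation}\label{eq:greg}
\sum_{i\in S}\frac{y_i}{\pi_i}+\Big(\sum_{i\in U\setminus S_{np}}\bx_i-\sum_{i\in S}\frac{\bx_i}{\pi_i}\Big)^{\!\top}
\Big(\bm A_0+\sum_{i\in S}q_i\bx_i\bx_i^\top\Big)^{-1}\Big(\bm b_0+\sum_{i\in S}q_i\bx_iy_i\Big),
\end{equation}
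defined arbitrarily if the inverse does not exist. Taking $\bm A_0=0$ and $\bm b_0=0$ gives the separate estimator of Čiginas et al.\ (2026). Taking the corresponding sums over $S_{np}$ gives their combined estimator.

\begin{corollary}[Separate and combined regression]\label{cor:1}
Assume \textnormal{(T1)} and \textnormal{(T2)}. Suppose that $\bx_i=\bx_h$ and $q_i=q_h>0$ in stratum $h$, where the $\bx_h$ are fixed and span the covariate space, and the ratios $q_h/q_{h'}$ are bounded. There is a universally optimal strategy whose mean squared error, for all large $n$, is at most that of \eqref{eq:greg} for every $y\in\cY^N$, every positive semidefinite $\bm A_0$ and every $\bm b_0$. The inequality is strict unless $y$ is constant within every stratum.
\end{corollary}

\noindent\textit{Proof.} See Appendix~\ref{app:th1}.

\subsection{Limits of dominance}\label{sec:neg}

Call a strategy \emph{$\delta$-safe} if $M(y)\le(1+\delta)V_0(y)$ for all $y\in\cY^N$. The negative statements below cover all strategies, with any number of waves.

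\begin{theorem}[The price of universal optimality]\label{th:3}
Assume \textnormal{(T1)}.
\begin{itemize}
\item[\textnormal{(a)}] If $\cY$ is bounded, $0<\delta_n\le1$ and $\log(1/\delta_n)=o(n)$, there is a universally optimal, design-unbiased strategy that is $\delta_n$-safe for large $n$.
\item[\textnormal{(b)}] If $n_h/N_h=n/N$ for all $h$, and a universally optimal strategy is $\delta_n$-safe with $0\le\delta_n\le1$, then $\delta_n>0$ for large $n$ and $\log(1/\delta_n)=o(n)$.
\item[\textnormal{(c)}] No universally optimal, design-unbiased strategy is $0$-safe for infinitely many $n$.
\item[\textnormal{(d)}] If $\cY$ contains an interval, no universally optimal strategy is $0$-safe for infinitely many $n$.
\item[\textnormal{(e)}] If $\cY$ is unbounded and $f\le1/2$, every universally optimal strategy satisfies $\sup\{M(y)/V_0(y):V_0(y)>0\}\to\infty$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{app:th3}.

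\begin{remark}\label{rem:1}
For general finite $\cY$, condition (T2) cannot be replaced by $\alpha\ne W$. Take the five-point scale $\cY=\{0,1,2,3,4\}$ and two strata with sampling fractions $1/3$ and $2/3$. The proof of Theorem~\ref{th:3}(d) applies with $(d_1,d_2)=(1,4)$ and $(k_1,k_2)=(4,1)$, and gives the same conclusion.
\end{remark}

\section{Conclusion}

For a binary outcome and a large sample, a statistician who has derived a non-proportional allocation from a non-probability pilot need not decide whether to trust it. One two-wave strategy is better than that allocation when the pilot is right and reaches the Neyman variance when it is wrong. The same holds for other finite outcome sets under (T2). With categorical covariates it also removes the choice between separate and combined regression, since both are dominated. The argument does not use the origin of the allocation, so it applies to stratified sampling in general.

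The dominance inequalities are exact, but they hold beyond a sample size that we have not made explicit. That size depends on $\cY$, $H$ and the limiting design. The constants are not tuned, and we make no numerical claims. Continuous covariates, a growing number of strata, and the allocations excluded by (T2) but not covered by Theorem~\ref{th:3} or Remark~\ref{rem:1} are left open.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:1}}\label{app:prop}

\begin{proof}
The first wave in stratum $h$ and its complement are both simple random samples of size at least $c\varepsilon n$. Bernstein's inequality holds for such samples, because expectations of convex functions of the sample sum are no larger than under sampling with replacement (Hoeffding, 1963, Theorem~4). Apply it to the deviations from the stratum mean and to their squares, whose variance is at most $Cv_h$. With probability at least $1-Ce^{-L}$,
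\[
|\hat v_h-v_h|+|v_h'-v_h|\le Ce_h\quad\text{for all }h,\qquad e_h=\sqrt{v_h\xi}+\xi .
\]
On this event $\hat v_h+\xi$ and $v_h+\xi$ agree up to a constant factor. If $A$ is large enough, it follows that $|\hat v_h-v_h'|\le A(\sqrt{\hat v_h\xi}+\xi)\le Ce_h$. The sum in \eqref{eq:exact} is then at most the minimum in \eqref{eq:rule}, which is at most $-\Gamma(y)$, where
\[
\Gamma(y)=-\min_{a\in\cA}\sum_hw_h^2r_h\{v_hz_h(a)+Ce_h|z_h(a)|\}.
\]
Since $r\in\cA$ and $z_h>-1$, we have $0\le\Gamma\le CV_0$. Off the event, the sum in \eqref{eq:exact} is at most $C\varepsilon^{-1}V_0$, because $|z_h|\le\varepsilon^{-1}$ and $v_h'\le Cv_h$. This proves the bound on $M_1$.

For (a), take any $a^*$ allowed in the definition of $V_*$. The numbers $(1-3\varepsilon)a_h^*+3\varepsilon n_h-m_h$ sum to $\sum_hr_h$ and are at most $N_h-m_h$. Round them up or down, preserving their sum. As $\varepsilon n_h\ge1$, we obtain $a\in\cA$ with $a_h\ge(1-3\varepsilon)a_h^*+\varepsilon n_h$. For this $a$,
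\[
\sum_hw_h^2r_hv_hz_h(a)\le\frac1{1-3\varepsilon}\sum_h\frac{N_h^2v_h}{a_h^*}-(1-\varepsilon)\sum_h\frac{N_h^2v_h}{n_h}.
\]
The infimum of the right side over $a^*$ is at most $V_*-V_0+C\varepsilon\kappa^2n$. The terms containing $e_h$ contribute at most $C\kappa^2n\sqrt\xi/\varepsilon=o(\kappa^2n)$.

For (b), we may assume $\Delta>0$. Let $h,h'$ attain $\Delta$, and obtain $a$ from $r$ by moving $j$ units from $h'$ to $h$. By (T1), $a\in\cA$ for $j\le cn$. Now use $r_hz_h=-j+O(j^2/n)$, $r_{h'}z_{h'}=j+O(j^2/n)$ and $v_h=\sigma_h^2\{1+O(1/n)\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:corr}}\label{app:corr}

\begin{proof}
The function $s$ is concave and $E\hat P=P$, so $Eg(\hat P)^2\le\eta s(P)$. It remains to show that
\begin{equation}\label{eq:cross}
E\{(T_1-Y)g(\hat P)\}=\kappa\{Dg(P)+o(1)s\}.
\end{equation}
We use an exchangeable pair, as in Stein (1986). Fix $h$. Choose $i$ uniformly from the first wave in stratum $h$, and $j$ uniformly from the rest of that stratum. Let $\hat P'$ result from replacing $i$ by $j$. The swap preserves the distribution of the sample, so
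\begin{align*}
m_hE\{(\bar y_{h1}-\bar y_h')g(\hat P)\}
&=\tfrac12m_hE[(y_i-y_j)\{g(\hat P)-g(\hat P')\}]\\
&=\tfrac12E[(y_i-y_j)\{\partial_{h,y_i}g(\tilde P)-\partial_{h,y_j}g(\tilde P)\}],
\end{align*}
where $\tilde P$ lies between $\hat P$ and $\hat P'$.

As $\cY$ is finite, every indicator of a value has variance at most $Cs$ in every stratum. Given $(i,j)$, the rest of the first wave in stratum $h$ is a simple random sample from the other $N_h-2$ units. Therefore
\[
E(|\tilde P-P|\mid i,j)\le C\Big\{\sqrt{\frac{s}{\varepsilon n}}+\frac1{\varepsilon n}\Big\}=o(1)\sqrt{\zeta(s+\zeta)}.
\]
Finiteness of $\cY$ also gives $E|y_i-y_j|\le CE(y_i-y_j)^2\le Cs$. By \eqref{eq:smooth}, replacing $\tilde P$ by $P$ thus changes the expectation by $o(1)s$. The pair $(i,j)$ is uniform on ordered pairs of distinct units, so after this replacement the expression equals
\[
\frac{N_h}{N_h-1}\operatorname{Cov}_{x\sim P_h}\{x,\partial_{h,x}g(P)\}.
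\]
The covariance is $O(s)$. Multiplying by $w_h-1=\kappa\lambda_h$, summing over $h$ and using \eqref{eq:cond} gives \eqref{eq:cross}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:g}}\label{app:g}

\begin{proof}
Write $Z=\{\Delta=0\}$. The vertices of $\cP$ are exactly the points with $s=0$.

\emph{The flow leaves $Z$.} Let $P\in Z$ with $s(P)>0$, so that no $P_h$ is a point mass. Suppose $P^\theta\in Z$ for all $\theta$ in some interval. By analyticity, the functions $\omega_h^2\operatorname{Var}(P_h^\theta)$ then coincide on $\mathbb R$. Let $d_h$ be the gap between the two largest support points of $P_h$, and $\rho_h$ the range of its support. The mean of $P_h^\theta$ has derivative $\lambda_h\operatorname{Var}(P_h^\theta)$, and
\[
\lim_{\theta\to\infty}\frac{\log\operatorname{Var}(P_h^\theta)}{\theta}=-\lambda_hd_h,\qquad
\int_{\mathbb R}\operatorname{Var}(P_h^\theta)\,d\theta=\frac{\rho_h}{\lambda_h}.
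\]
This contradicts (T2). Hence $P^\theta\notin Z$ for some arbitrarily small $\theta>0$.

\emph{Near the vertices.} Let $\mu(P)$ be the sum of the means of the $P_h$, so that $D\mu=\sum_h\lambda_h\sigma_h^2$. For each vertex $e$, take a smooth cutoff $\chi_e$ with values in $[0,1]$, equal to one near $e$ and supported in a small neighborhood of $e$. Put $\varphi=\sum_e\chi_e\{\mu-\mu(e)\}$. The distance from $P$ to the nearest vertex is at most $Cs$, so $|\varphi|\le Cs$. If the supports are small enough, $\varphi^2\le\eta s/4$. Moreover, $D\varphi=D\mu$ on an open set $O_0$ containing the vertices.

\emph{The rest of $Z$.} The set $Z_1=Z\setminus O_0$ is compact, so $s>2s_0$ on it for some $s_0>0$. Let $B=\sup|D\mu-D\varphi|$. Choose $\tau>0$ such that $B^2\tau^2\le\eta s_0/4$, and such that $s(P^\theta)\ge s_0$ whenever $s(P)\ge2s_0$ and $0\le\theta\le\tau$.

By the first step and compactness, $Z_1$ is covered by finitely many open sets $O_j\subset\{s>2s_0\}$, $j\ge1$, each with a time $\tau_j\in(0,\tau]$ such that $P^{\tau_j}\notin Z$ for all $P\in O_j$. Take smooth $\chi_j\ge0$ supported in $O_j$, with $\sum_j\chi_j\le1$ everywhere and equality on $Z_1$. Define
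\[
\psi(P)=\sum_j\int_0^{\tau_j}\chi_j(P^{-\theta})\,d\theta,\qquad\text{so that}\qquad
D\psi(P)=\sum_j\{\chi_j(P)-\chi_j(P^{-\tau_j})\}.
\]
Then $\psi$ is smooth, $0\le\psi\le\tau$, and $\psi=0$ where $s<s_0$. For $P\in Z$ the terms $\chi_j(P^{-\tau_j})$ vanish. Thus $D\psi\ge0$ on $Z$ and $D\psi=1$ on $Z_1$.

The function $g=\varphi+B\psi$ satisfies $g^2\le\eta s$. It satisfies $Dg\ge D\mu$ on $Z$ and on $O_0\cap\{s<s_0\}$. Since $D\mu>0$ away from the vertices, we may take
\[
O=(O_0\cap\{s<s_0\})\cup\{Dg>D\mu/2\}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{th:1} and Corollary~\ref{cor:1}}\label{app:th1}

Under \eqref{eq:tuning} we have $\varepsilon^{-1}e^{-L}=o(1/n)$, so Proposition~\ref{prop:1} gives
\begin{equation}\label{eq:M1}
M_1\le V_0-\Gamma+o(1)\kappa^2s.
\end{equation}
In particular, $T_1$ is universally optimal. So is any $T$ with $E(T-T_1)^2=o(\kappa^2n)$.

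\begin{proof}[Proof of Theorem~\ref{th:1}]
Fix a large $t$ and take $g$ and $O$ from Lemma~\ref{lem:g} with $\eta=t^{-2}$. This fixed smooth function satisfies \eqref{eq:smooth}. Using the limiting $\omega_h,\lambda_h$ in place of their actual values changes $Dg$ and $\Delta$ by $o(1)s$. Lemma~\ref{lem:corr} gives $E(T-T_1)^2\le\kappa^2s$, so $T$ is universally optimal.

If $P\in O$, Lemma~\ref{lem:corr} and \eqref{eq:M1} give
\[
M-V_0\le-\kappa^2s\{t\min_h\lambda_h-1-o(1)\}.
\]
Since $V_0\le C\kappa^2ns$, this is at most $-KV_0/n$ if $t$, and then $n$, is large enough. On the compact set $\cP\setminus O$, the function $\Delta$ is bounded away from zero. Proposition~\ref{prop:1}(b), with $j$ a small multiple of $n$, gives $\Gamma\ge c\kappa^2n$ there. The remaining terms are $O(\kappa^2)$, and so is $KV_0/n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
Let $n_h'$ be the realized stratum counts and $\tau_h=n_h'/n_h$. Given the counts, the sample is a stratified simple random sample. On the event $\max_h|\tau_h-1|\le1/2$, the estimator \eqref{eq:greg} equals a function of the counts plus $\sum_hN_h\tau_hG_h(\tau)\bar y_h$, where
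\[
G_h(\tau)=1+\frac{q_h}{w_h}\sum_jN_j(1-\tau_j)\,\bx_j^\top\Big(\bm A_0+\sum_kn_k\tau_kq_k\bx_k\bx_k^\top\Big)^{-1}\bx_h .
\]
The inverse has norm at most $C/(nq_h)$. Hence $G_h$ and its first two derivatives are bounded on this cube, uniformly in $\bm A_0$. The conditional variance is $\sum_hN_h^2v_h\Phi_h(\tau)/n_h$, with
\[
\Phi_h(\tau)=G_h(\tau)^2\tau_h(1-\tau_hn_h/N_h).
\]
Set $\Phi_h=0$ off the cube. For large enough $C$ and all $\tau$,
\[
\Phi_h(\tau)\ge\Phi_h(\bm1)+\nabla\Phi_h(\bm1)^\top(\tau-\bm1)-C|\tau-\bm1|^2 .
\]
We have $E\tau=\bm1$, $E|\tau-\bm1|^2\le C/n$ and $\Phi_h(\bm1)=1-n_h/N_h\ge c$. The mean squared error of \eqref{eq:greg} is therefore at least $(1-C/n)V_0$. Apply Theorem~\ref{th:1} with $K>C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:2}(a)}\label{app:th2a}

\begin{proof}
\emph{Regularity.} At $p_1=1/2$ we have $u\ge(\omega_1^2-\omega_2^2)/4\ge c$. For large $n$, therefore, $g_1$ vanishes near $p_1=1/2$ and is smooth. The cutoffs give $g_0^2\le2\zeta s$ and $g_1^2\le4\zeta s$.

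On $\{s\ge\zeta/2\}$, the function $\ell=\sqrt{\zeta s}$ has bounded gradient and Hessian $O(1/\ell)$. The same is then true of $u\chi(u/\ell)$. The cutoffs in $s$ vary only where $s$ and $\ell$ are of order $\zeta$. Consequently, for $k=0,1$,
\[
|\nabla g_k|\le C,\qquad|\nabla^2g_k|\le C/\sqrt{\zeta(s+\zeta)}.
\]
Within distance $c\sqrt{\zeta(s+\zeta)}$ of $P$, the quantity $s+\zeta$ changes by at most a factor of two. So \eqref{eq:smooth} follows from the Hessian bound for such $Q$, and from the gradient bound for all other $Q$. In particular $|Dg_k|\le Cs$.

\emph{Where the correction helps.} On $\{s\le\zeta\}$,
\[
Dg_0=\sum_h\lambda_h\sigma_h^2(1-6\sigma_h^2)\ge cs .
\]
For a small constant $\gamma>0$, consider the region
\begin{equation}\label{eq:near}
s\ge\zeta/2,\qquad\Delta\le\gamma\sqrt{\zeta s}.
\end{equation}
Here $|u|\le\Delta\le\sqrt2\,\gamma s$. Since $\omega_1-\omega_2\ge c$, for small $\gamma$ this implies $cs\le\sigma_1^2\le(1-c)\sigma_2^2$. Hence $|1-2p_1|\ge\max(c,|1-2p_2|)$. As $D\sigma_h^2=\lambda_h\sigma_h^2(1-2p_h)$ and $\lambda_1-\lambda_2=\omega_1-\omega_2$,
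\[
\operatorname{sgn}(1-2p_1)\,Du\ge|1-2p_1|\{(\lambda_1-\lambda_2)\omega_1^2\sigma_1^2+\lambda_2u\}\ge cs,
\]
with $c$ independent of small $\gamma$. On \eqref{eq:near} the factor $\chi(u/\ell)$ is locally equal to one, and $|D\chi(2s/\zeta)|\le C$. Thus
\[
Dg_1\ge c\{1-\chi(2s/\zeta)\}s-C\gamma s .
\]
The factor in braces is nonnegative, and equals one for $s\ge\zeta$. Choose first $B$ large and then $\gamma$ small. Then $Dg\ge c_1s$ on \eqref{eq:near} for some $c_1>0$. The same holds on $\{s\le\zeta/2\}$, where $g=g_0$.

Apply Lemma~\ref{lem:corr} with $\eta=C\zeta$ and $t=t_0\sqrt n$. Together with \eqref{eq:M1}, it gives
\begin{equation}\label{eq:bin}
M-V_0\le-\Gamma-t_0\kappa^2\sqrt n\,\{2Dg-Ct_0s-o(1)s\}.
\end{equation}
For small $t_0$, the right side is at most $-c_1t_0\kappa^2\sqrt n\,s$ in the two regions just considered.

\emph{Where reallocation helps.} It remains to treat $s>\zeta/2$ and $\Delta>\gamma\sqrt{\zeta s}$. Since $\xi=o(\zeta)$, we have $\sqrt{s\xi}+\xi=o(1)\sqrt{\zeta s}$. Apply Proposition~\ref{prop:1}(b) with $j=\lfloor c_2n\sqrt{\zeta/s}\rfloor$ and $c_2$ small. It gives
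\[
\Gamma\ge\tfrac12\kappa^2j\gamma\sqrt{\zeta s}\ge c_3\kappa^2\sqrt n,
\]
where $c_3>0$ does not depend on $t_0$. Since $|Dg|\le Cs$ and $s\le H/4$, the right side of \eqref{eq:bin} is at most $-c_3\kappa^2\sqrt n/2$ for small $t_0$.

In every region, then, $M-V_0\le-c\kappa^2\sqrt n\,s\le-c'V_0/\sqrt n$. Finally, $E(T-T_1)^2\le C\kappa^2\sqrt n\,s$, so $T$ is universally optimal.
\end{proof}

\subsection{Two lemmas for the lower bounds}

The first lemma combines the argument of Godambe and Joshi (1965) with the sequential information inequality of Wolfowitz (1947). A quantity indexed by a unit takes the value for that unit's stratum, and $n_h'$ denotes the number of units that the strategy samples in stratum $h$.

\begin{lemma}\label{lem:id}
Let the $y_i$ be independent, with $y_i/d_h\sim\operatorname{Bin}(k_h,p_h)$ in stratum $h$, where $d_h>0$ and $0<p_h<1$. Let $\mu_h$ and $\varsigma_h^2$ be their mean and variance. Consider a strategy with finite mean squared error at each population in the support, and put $b(p)=E_p(T-Y)$, a polynomial in $p$. Suppose that $\tilde w_h>0$, $\sum_hN_h/\tilde w_h=n$, and $\tilde w_h\varsigma_h$ is constant in $h$. Then
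\begin{equation}\label{eq:id}
E_pM=\sum_hN_h(\tilde w_h-1)\varsigma_h^2+E_p(T-\tilde T)^2+2\sum_h(\tilde w_h-1)d_hp_h(1-p_h)\frac{\partial b}{\partial p_h},
\end{equation}
where $\tilde T=\sum_hN_h\mu_h+\sum_{i\in S}\tilde w_i(y_i-\mu_i)$. Moreover, $E_p(T-\tilde T)=b(p)$.
\end{lemma}

\begin{proof}
Let $I_i$ indicate $i\in S$, and put $\pi_i=E_pI_i$ and $e_i=y_i-\mu_i$. Reveal the sampled units in order and then the others. In this order, $\tilde T-Y=\sum_i(\tilde w_iI_i-1)e_i$ is a sum of martingale differences. It has mean zero, and
\[
E_p(\tilde T-Y)^2=\sum_i\varsigma_i^2(\tilde w_i^2\pi_i-2\tilde w_i\pi_i+1).
\]
Given the seed and the other values, neither $I_i$ nor $(1-I_i)T$ depends on $y_i$. Hence $E_p\{(T-Y)(1-I_i)e_i\}=-\varsigma_i^2(1-\pi_i)$. Differentiating the binomial probabilities gives
\[
E_p\Big\{(T-Y)\sum_{i\text{ in stratum }h}e_i\Big\}=d_hp_h(1-p_h)\frac{\partial b}{\partial p_h}.
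\]
Let $J$ be the last sum in \eqref{eq:id}. Writing $\tilde w_iI_i-1=(\tilde w_i-1)-\tilde w_i(1-I_i)$, we obtain
\[
E_p\{(T-Y)(\tilde T-Y)\}=J+\sum_i\tilde w_i\varsigma_i^2(1-\pi_i).
\]
It follows that
\[
E_p(T-Y)^2=E_p(T-\tilde T)^2+2J+\sum_i\varsigma_i^2(2\tilde w_i-1-\tilde w_i^2\pi_i).
\]
Since $\tilde w_i\varsigma_i$ is constant and $\sum_i\pi_i=n=\sum_i1/\tilde w_i$, we have $\sum_i\tilde w_i^2\varsigma_i^2\pi_i=\sum_i\tilde w_i\varsigma_i^2$. This proves \eqref{eq:id}.
\end{proof}

When $\tilde w=w$, the first term on the right of \eqref{eq:id} is $E_pV_0$.

\begin{lemma}\label{lem:alloc}
Let $0,\rho_h\in\cY$, where each $\rho_h$ may depend on $n$ and has a finite positive limit. Draw $p$ uniformly from $(0,1)^H$ and, given $p$, independent values with $y_i/\rho_h\sim\operatorname{Bin}(1,p_h)$. Under a universally optimal strategy, $n_h'/n\to\alpha_h^*(p)$ in probability, where $\alpha^*(p)$ minimizes
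\[
\Psi_p(a)=\sum_hW_h\rho_h^2p_h(1-p_h)(W_h/a_h-f)
\]
subject to $a_h>0$, $fa_h\le W_h$ and $\sum_ha_h=1$. Also, in probability,
\begin{equation}\label{eq:gap}
\frac1N\Big(\sum_{i\in S}w_iy_i-T\Big)\to\sum_h\omega_h\{\alpha_h^*(p)-\alpha_h\}\rho_hp_h .
\end{equation}
In these two displays $\rho_h$ and $\omega_h$ take their limiting values.
\end{lemma}

\begin{proof}
Sequential selection does not alter the beta posterior. If $\tilde p_h$ is the posterior mean of $p_h$, the posterior variance of $Y$ is
\[
\Pi=\sum_h\rho_h^2\,\tilde p_h(1-\tilde p_h)\frac{(N_h-n_h')(N_h+2)}{n_h'+3}.
\]
By \eqref{eq:uo} and bounded convergence,
\[
E\Pi\le EM\le\kappa^2n\{E\min\Psi_p+o(1)\}.
\]
For fixed $j$, on $\{n_h'\le j\}$ we have $\Pi\ge c_jN^2$, whereas $\kappa^2n=N^2/n$. Hence $n_h'\to\infty$ in probability. Given $p$, the successive observations in a stratum form an initial segment of an independent, identically distributed sequence. The strong law therefore gives $\tilde p_h\to p_h$ in probability.

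Consequently,
\[
\frac{\Pi}{\kappa^2n}=\{1+o_p(1)\}\Psi_p(n'/n)+o_p(1)\ge\min\Psi_p-o_p(1).
\]
Since $\Pi\ge0$ and $\min\Psi_p$ is bounded, the bound on $E\Pi$ forces $\Pi/(\kappa^2n)\to\min\Psi_p$ in probability. Strict convexity of $\Psi_p$ gives $n'/n\to\alpha^*(p)$. Finally, $(T-Y)/N\to0$ in mean square and $Y/N\to\sum_h\omega_h\alpha_h\rho_hp_h$, which yields \eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:2}(b)}\label{app:th2b}

\begin{proof}
We use the differential inequality method of Hodges and Lehmann (1951). Suppose $M\le(1-\nu)V_0$ for all $y$, with $0<\nu\le1$. In Lemma~\ref{lem:id} take $d_h=k_h=1$ and the Neyman weights $\tilde w_h(p)=\sum_jN_j\varsigma_j/(n\varsigma_h)$.

Choose $p^0$, in a fixed compact subset of $(0,1)^H$, at which $w_h\varsigma_h$ is constant in $h$. The difference between $E_pV_0$ and the first term on the right of \eqref{eq:id} is
\[
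\sum_h\frac{N_h^2\varsigma_h^2}{n_h}-\frac1n\Big(\sum_hN_h\varsigma_h\Big)^2.
\]
It is smooth and nonnegative, and it vanishes at $p^0$. It is therefore at most $C\kappa^2n|p-p^0|^2$ near $p^0$.

Let $p(\theta)$ solve $dp_h/d\theta=\kappa^{-1}\{\tilde w_h(p)-1\}p_h(1-p_h)$ with $p(0)=p^0$. This curve has bounded speed on a fixed interval about zero. Put $F(\theta)=b(p(\theta))/\kappa$. Since $E_p(T-\tilde T)^2\ge b^2$, identity \eqref{eq:id} gives
\[
F^2+2F'\le-c\nu n+Cn\theta^2 .
\]
On an interval of length $c'\sqrt\nu$ we thus have $2F'\le-(F^2+\Lambda^2)$, where $\Lambda^2=c\nu n/2$. On that interval $\arctan(F/\Lambda)$ decreases at rate at least $\Lambda/2$. Hence $c'\sqrt\nu\,\Lambda/2\le\pi$, and $\nu\sqrt n$ is bounded.
\end{proof}

\subsection{Proof of Theorem~\ref{th:3}}\label{app:th3}

\begin{proof}
(a) Use $T_1$ with $L=\log(1/\delta_n)+\log^2n$ and $\varepsilon=(L/n)^{1/4}$. Then $\varepsilon\to0$, $\xi=\varepsilon^3$, and $C\varepsilon^{-1}e^{-L}=o(\delta_n)$. Proposition~\ref{prop:1} gives both properties.

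For the other parts, an affine change of the values lets us assume $\{0,1\}\subset\cY$, and $[0,1]\subset\cY$ in (d). In (c) and (d) we pass to a subsequence along which the strategy is $0$-safe.

Parts (b) and (d) share one calculation. Suppose that $\{0,d_h,\dots,k_hd_h\}\subset\cY$ and that
\begin{equation}\label{eq:res}
(w_h-1)d_h\quad\text{and}\quad w_h^2d_h^2k_h\quad\text{are constant in }h.
\end{equation}
Apply Lemma~\ref{lem:id} with $\tilde w=w$ and all $p_h$ equal to $q$. The last term of \eqref{eq:id} is then a constant times $q(1-q)\,db/dq$. A $\delta$-safe strategy makes no error on populations that are constant within strata, so $b=0$ at $q=0$ and $q=1$. Dividing by $q(1-q)$ and integrating gives
\begin{equation}\label{eq:int}
\int_0^1\frac{E_q(T-\tilde T_q)^2}{q(1-q)}\,dq\le\delta\sum_hN_h(w_h-1)d_h^2k_h,
\end{equation}
where $\tilde T_q=\sum_{i\in S}w_iy_i+q\sum_h(n_h-n_h')w_hd_hk_h$.

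(b) Here $w_h=\kappa$, so \eqref{eq:res} holds with $d_h=k_h=1$, and $\tilde T_q=\kappa\sum_{i\in S}y_i=:\tilde T$ for every $q$. Let $I$ be an interval of small length $\eta$ centered at $1/4$. For $p\in I^H$ the constraints $fa_h\le W_h$ are inactive, and $\alpha_h^*(p)\propto W_h\sqrt{p_h(1-p_h)}$. Since $q(1-q)$ is increasing on $I$, the limit in \eqref{eq:gap} is positive unless all $p_h$ are equal. So there is $c_\eta>0$ such that, with $p$ uniform on $I^H$, the event $|T-\tilde T|\ge c_\eta N$ has probability at least $1/2$ for large $n$.

This event depends only on the seed and the $n$ observations. Their likelihood under any common value $q\in I$ is at least $e^{-C\eta n}$ times their likelihood under any $p\in I^H$. Hence \eqref{eq:int} gives
\[
\delta_nN^2/n\ge\tfrac12\eta\,c_\eta^2N^2e^{-C\eta n}.
\]
Since $\eta$ is arbitrary, the claim follows.

(c) Apply Lemma~\ref{lem:id} with $d_h=k_h=1$, $\tilde w=w$, and $p$ chosen so that $w_h\varsigma_h$ is constant. Unbiasedness gives $b\equiv0$, so $E_pM\ge E_pV_0$. Every binary population has positive probability, and $M\le V_0$. Hence $M=V_0$ on $\{0,1\}^N$. But $V_0-V_*\ge c\kappa^2n$ when about half the units of one stratum have value one and all other units have value zero. This contradicts \eqref{eq:uo}.

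(d) Let $K=\prod_hN_h^2$, and set
\[
k_h=K(1-n_h/N_h)^2,\qquad d_h=\frac{c\kappa}{K(w_h-1)}.
\]
The $k_h$ are positive integers and \eqref{eq:res} holds. The ranges $\rho_h=k_hd_h=c(1-n_h/N_h)/\omega_h$ have positive limits, and are at most one if $c$ is small.

With $\delta=0$, inequality \eqref{eq:int} shows that, for almost every $q$, we have $T=\tilde T_q$ almost surely on every population with values in these grids. Using two values of $q$ gives $T=\sum_{i\in S}w_iy_i$. In particular, the left side of \eqref{eq:gap} vanishes under the prior of Lemma~\ref{lem:alloc}. Now keep $p_1\in[1/4,3/4]$ and let the other $p_h$ tend to zero. Then $\alpha_1^*(p)\to\min(1,W_1/f)>\alpha_1$, where $W_1/0=\infty$. The right side of \eqref{eq:gap} is therefore positive on a set of $p$ of positive measure, a contradiction.

(e) Label the strata so that $W_1\le1/2$, and fix a small $\eta>0$. Since $f\le1-W_1$, the other strata can absorb the whole sample in the limit. Thus $\alpha_1^*(p)\le\eta$ when $p_1$ is small enough and the other $p_h$ lie in $[1/4,3/4]$. By Lemma~\ref{lem:alloc}, for large $n$ some binary population has $En_1'\le2\eta n$.

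Put $j=\lfloor N_1/(4\eta n)\rfloor\ge c\kappa/\eta$. By averaging, some set $J$ of $j$ units in stratum 1 is missed entirely with probability at least $1/2$. Replace the values on $J$ by $x\in\cY$, and let $|x|\to\infty$ with $n$ fixed. When $J$ is missed, $T$ is unchanged. Fatou's lemma gives $\liminf M/x^2\ge j^2/2$, while $\limsup V_0/x^2\le C\kappa j$. The supremum of $M/V_0$ is therefore at least $cj/\kappa\ge c'/\eta$, and $\eta$ was arbitrary.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Cai, Y. and Rafi, A. (2024). On the performance of the Neyman allocation with small pilots. \emph{Journal of Econometrics}, 242.

Carpentier, A., Munos, R., and Antos, A. (2015). Adaptive strategy for stratified Monte Carlo sampling. \emph{Journal of Machine Learning Research}, 16.

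Čiginas, A., Burakauskaitė, I., and Kim, J. K. (2026). Toward design-based inference for data integration. arXiv:2605.05930.

Dai, J., Gradu, P., and Harshaw, C. (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. \emph{Advances in Neural Information Processing Systems}, 36.

Étoré, P. and Jourdain, B. (2010). Adaptive optimal allocation in stratified sampling methods. \emph{Methodology and Computing in Applied Probability}, 12.

Ghosh, J. K. and Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. \emph{Annals of Statistics}, 9.

Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations I. \emph{Annals of Mathematical Statistics}, 36.

Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics}, 29.

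Hodges, J. L. and Lehmann, E. L. (1951). Some applications of the Cramér--Rao inequality. \emph{Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability}.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.

Hyllienmark, M. and Strandell, G. (2026). Model assisted data integration: An unbiased sampling strategy to use nonprobability data. arXiv:2604.00956.

Imbens, G., Qin, C., and Wager, S. (2025). Admissibility of completely randomized trials: A large-deviation approach. Preprint.

Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. \emph{Journal of the American Statistical Association}, 77.

Joshi, V. M. (1966). Admissibility and Bayes estimation in sampling finite populations IV. \emph{Annals of Mathematical Statistics}, 37.

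Kim, J. K. and Tam, S.-M. (2021). Data integration by combining big data and survey sample data for finite population inference. \emph{International Statistical Review}, 89.

Neyman, J. (1934). On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society}, 97.

Petrik, M., Ghavamzadeh, M., and Chow, Y. (2016). Safe policy improvement by minimizing robust baseline regret. \emph{Advances in Neural Information Processing Systems}, 29.

Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association}, 51.

Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.

Vardeman, S. and Meeden, G. (1984). Admissible estimators for the total of a stratified population that employ prior information. \emph{Annals of Statistics}, 12.

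Wang, P.-A., Ariu, K., and Proutière, A. (2024). On universally optimal algorithms for A/B testing. \emph{Proceedings of the 41st International Conference on Machine Learning}.

Wolfowitz, J. (1947). The efficiency of sequential estimates and Wald's equation for sequential processes. \emph{Annals of Mathematical Statistics}, 18.

\endgroup

\end{document}
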